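# Nowhere Differentiability and Pointwise Regularity of Gaussian Processes from the Covariance Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) that is almost surely not differentiable at any given point may still be differentiable at exceptional random points. Sufficient conditions excluding such points go back to Paley, Wiener and Zygmund. We give a necessary and sufficient condition: an integral test on the covariance kernel, valid in every dimension under a mild assumption on the spectral density. The test also decides whether points of Hölder regularity of any prescribed order exist. The exceptional set is either empty or of full Hausdorff dimension. For regularity in the $L^2$ sense of Calderón and Zygmund, we obtain a necessary and sufficient condition for every isotropic kernel in dimension at least two. The method also shows that the 1959 condition of Dvoretzky and Erdős for everywhere divergence of random power series is necessary when the coefficients are monotone.

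## 1 Introduction

Da Costa, Pförtner, Da Costa and Hennig [5] characterised, in terms of the kernel, the GPs whose samples lie in the almost-Hölder space $C^{s^-}_{\mathrm{loc}}$. Their motivation is the design of priors that have the smoothness a problem requires and no excess. To say that a path lacks a derivative can, however, mean three things:

1. The path is not continuously differentiable.
2. The path is not differentiable at a given point.
3. The path is not differentiable at any point.

The first two concern membership of a linear space, and are governed by the theory of Gaussian seminorms [10, 18]. The third concerns a union of uncountably many null events, about which that theory is silent. It is the sense in which Brownian motion is nowhere differentiable [16], and it is the subject of this paper.

### 1.1 Summary of Contributions

For first derivatives our main result, Theorem 3.1, gives the following.

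**Corollary 1.1.** *Let $f$ be a continuous centered stationary GP on $\mathbb R^d$ whose kernel $k$ has a radially nonincreasing spectral density. Put $\omega(t)^2=\sup_{|h|\le t}\big(6k(0)-8k(h)+2k(2h)\big)$. Then $f$ is almost surely nowhere differentiable if and only if*
$$\limsup_{r\to0}\frac1{\log(1/r)}\int_r^1\Big(\frac{\omega(t)}t\Big)^d\frac{dt}t>0 .$$
*Otherwise its points of differentiability almost surely have Hausdorff dimension $d$ in every nonempty open set.*

Theorem 3.1 treats every order $s>0$, with exponent $d/s$. Unlike the criterion of [5], the test depends on the dimension, and Proposition 3.3 shows that the answer does too. Theorem 4.1 covers arbitrary isotropic kernels. It implies that the exponent found in [5] cannot be improved at even one point.

**Corollary 1.2.** *Let $f$ be any continuous centered isotropic GP on $\mathbb R^d$, $d\ge2$. Let $s_*\in[0,\infty]$ be the supremum of those $s$ for which $f$ has samples in $C^{s^-}_{\mathrm{loc}}$. Almost surely, the pointwise Hölder exponent of $f$ equals $s_*$ at every point.*

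This fails on the line (Proposition 3.4). Theorem 3.5 is the application to random power series.

### 1.2 Related Work

Dvoretzky [6] showed that Brownian motion has no point with increments $o(|h|^{1/2})$. Kahane showed that it has *slow points*, with increments $O(|h|^{1/2})$; see [12]. Slow points of fractional Brownian motion and Gaussian wavelet series are constructed in [9]. For more general GPs, sufficient conditions for nowhere differentiability were given by Kawada and Kôno [14] and, through local times, by Berman [2, 3]; see [11]. In the other direction, a function on the line whose second differences are uniformly $o(|h|)$ is differentiable on a dense set [19]. We know of no earlier necessary and sufficient condition for the classes treated here. For random pointwise regularity of general GPs, see [8].

The closest work concerns the series $\sum\pm a_nz^n$. Dvoretzky and Erdős [7] gave a condition for divergence everywhere on the circle. Michelen and Sawhney [15] answered a question of Erdős by finding a set of convergence of dimension one when $a_n=o(n^{-1/2})$. Confining partial sums over successive frequency ranges, and comparing signs with Gaussians, are ideas present in their work.

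Our existence proof uses Kahane's multiplicative martingales [13] and Royen's correlation inequality [17]. Its main step, Lemma A.3, shows that any local behaviour that is not too improbable at the origin occurs, up to negligible errors, at some point of the path.

## 2 Preliminaries

Throughout, $f$ is a centered stationary GP on $\mathbb R^d$ with continuous paths. Its kernel and spectral measure are related by
$$k(h)=\operatorname{cov}(f(x+h),f(x))=\int e^{i\lambda\cdot h}F(d\lambda).$$
We write $\|g\|_{\infty,r}$ and $\|g\|_{2,r}$ for the supremum and the root mean square of $|g|$ over the ball $B(0,r)$.

**Definition 2.1.** For $s>0$ and $q\in\{2,\infty\}$, let $E^s_q$ be the set of points $x$ for which some polynomial $P$ satisfies
$$\|f(x+\cdot)-P\|_{q,r}=O(r^s)\qquad(r\to0).$$
Let $e_q^s$ be defined in the same way with $o(r^s)$. A set is *full* if it has Hausdorff dimension $d$ in every nonempty open set.

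Thus $E^s_\infty$ is the set of points of Hölder regularity $s$, and $e^1_\infty$ is the set of points of differentiability. For an integer $n$, $e^n_\infty$ is the set where the $n$-th Peano derivative exists. The sets with $q=2$ are larger, and are those of Calderón and Zygmund [4].

### 2.1 Setup

Fix $s>0$ and $m=\lfloor s\rfloor+1$. We measure the kernel through the variance of the $m$-th differences of $f$:
$$\omega(r)^2=\sup_{|h|\le r}\sum_{l=-m}^m(-1)^l\binom{2m}{m+l}k(lh),\qquad 
I_p=\limsup_{r\to0}\frac1{\log(1/r)}\int_r^1\Big(\frac{\omega(t)}{t^s}\Big)^p\frac{dt}t .$$
For $j\ge0$, and for a nonnegative sequence $y$, put
$$A_j=\{2^j\le|\lambda|<2^{j+1}\},\qquad b_j=2^{js}F(A_j)^{1/2},\qquad \mathcal M(y)=\limsup_{J\to\infty}\frac1J\sum_{j=0}^Jy_j .$$
Constants $c,C$ may depend on $d,s,k$ and on fixed auxiliary parameters. They never depend on the threshold $\epsilon$ or on running indices.

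The sum defining $\omega$ equals $\int|e^{i\lambda\cdot h}-1|^{2m}dF$. Averaging over $h$ for the lower bound, we get
$$\omega(r)^2\asymp\int\min(1,r|\lambda|)^{2m}F(d\lambda).\tag{1}$$
Hence $cb_j\le2^{js}\omega(2^{-j})\le C2^{-cj}+C\sup_i2^{-c|i-j|}b_i$. Convolution with an exponentially decaying sequence increases $\mathcal M$ by at most a constant factor. Therefore
$$I_p\asymp\mathcal M(b^p)\qquad\text{for every }p>0.\tag{2}$$

**Definition 2.2.** The kernel is *regular* if, outside a bounded set, $F$ has a density $\varrho$ with
$$\varrho(\lambda)\le C|\lambda|^{-d}F\big(\{|\lambda|/C\le|\lambda'|\le|\lambda|\}\big).$$
It is *$s$-diffuse* if $F(B(\lambda,1))=O(|\lambda|^{-2s-\eta})$ as $|\lambda|\to\infty$, for some $\eta>0$.

A density comparable at infinity to a radially nonincreasing function gives a regular kernel. This includes all scale mixtures of squared exponentials and hence, by Schoenberg's theorem, all radial kernels that are positive definite in every dimension.

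If $b_j$ grows at most polynomially, then regular kernels are $s$-diffuse. So are isotropic kernels with $d\ge2$, since a unit ball captures a fraction $O(R^{1-d})$ of a sphere of radius $R$.

## 3 Pointwise Hölder Regularity

**Theorem 3.1.** *Let $s>0$ and $q\in\{2,\infty\}$. Suppose that*

1. *$k$ is regular, or*
2. *$k$ is $s$-diffuse and $\omega(r)=O(r^s)$.*

*Then, almost surely,*

- *$E_q^s$ is full if $I_{d/s}<\infty$, and empty otherwise;*
- *$e_q^s$ is full if $I_{d/s}=0$, and empty otherwise.*

*For an arbitrary isotropic kernel with $d\ge2$, the two conditions for fullness remain sufficient. In that case $E^s_q$ is almost surely empty if $I_{(d-1)/s}=\infty$, and $e^s_q$ is almost surely empty if $I_{(d-1)/s}>0$.*

The proof is in Appendix A. Corollary 1.1 is the case $s=1$. Corollary 1.2 and the results below are proved in Appendix B.

**Remark.** A GP with stationary increments is the sum of a stationary GP, carrying the frequencies $|\lambda|\ge1$, and a smooth process. So the theorem applies to it as well. For the Wiener process and $s=1/2$ it recovers the theorems of Dvoretzky and Kahane.

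### 3.1 Matérn Kernels and Their Tensor Products

**Proposition 3.2.** *For a Matérn GP of smoothness $\nu$, almost surely $E^\nu_\infty$ is full and $e_2^\nu$ is empty. The same holds for a tensor product of Matérn kernels whose least smoothness is $\nu$.*

*In contrast, suppose $\varrho(\lambda)=(1+|\lambda|)^{-2\nu-d}L(|\lambda|)$, where $L$ decreases to $0$, however slowly. Then $e^\nu_\infty$ is almost surely full.*

For integer $\nu$, the Matérn paths are therefore nowhere $\nu$ times differentiable, and they lie exactly at the threshold.

### 3.2 Mixtures of Squared Exponential Kernels

**Proposition 3.3.** *Let $a>0$ and*
$$k(h)=\sum_{J\in\{2,4,8,\dots\}}J^{2a}4^{-J}\exp(-4^J|h|^2).$$
*The GP on $\mathbb R^d$ with this kernel is almost surely nowhere differentiable if and only if $d\ge1/a$.*

### 3.3 Lacunary Kernels

Neither direction of Theorem 3.1 holds for all stationary kernels.

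**Proposition 3.4.** *On $\mathbb R$ there is, for each $s>0$, a stationary GP with $\omega(r)=O(r^s)$ and $E^s_2=\emptyset$ almost surely. There is also a stationary GP with $s_*=9/10$ that almost surely has a point of differentiability.*

### 3.4 Random Power Series

Let $\zeta_n$ be independent uniform signs. Dvoretzky and Erdős [7] proved that $\sum\zeta_na_ne^{inx}$ almost surely diverges for every $x$, provided that $|a_n|$ is positive, decreases to zero, and satisfies
$$\limsup_{n\to\infty}\frac{\sum_{l\le n}|a_l|^2}{\log(1/|a_n|)}>0.\tag{3}$$

**Theorem 3.5.** *Let $a_n\in\mathbb C$ satisfy $a_n=O(n^{-\eta})$ for some $\eta>0$, and*
$$\sum_{n\le M}|a_n|^2=o(\log M).\tag{4}$$
*Then $\sum\zeta_na_ne^{inx}$ almost surely converges on a full set. If $|a_n|$ is positive and decreases to zero, then exactly one of (3) and (4) holds, and (3) is necessary and sufficient for almost sure divergence everywhere.*

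## 4 Pointwise Sobolev Regularity

The sets $E_2^s$ and $e_2^s$ are the pointwise counterparts of Sobolev regularity, and were introduced for elliptic equations [4]. For them we close the gap between the exponents $(d-1)/s$ and $d/s$ in Theorem 3.1.

Let $k$ be isotropic. For $r>0$, consider the shells $\{\kappa\le r|\lambda|<\kappa+1\}$, $\kappa=1,2,\dots$, and give shell $\kappa$ the weight $\kappa^{d-1}$. Let $D(r,\tau)$ be the least total weight of a finite family of shells such that the remaining shells have total $F$-mass at most $\tau^2$. Informally, $D(r,\tau)$ counts the oscillating modes needed to describe $f$ on a ball of radius $r$ to accuracy $\tau$. Put
$$D_i(\epsilon)=D(2^{-i},\epsilon2^{-is})\quad(i\in\mathbb Z),\qquad\Theta(\epsilon)=\limsup_{J\to\infty}\frac1J\sum_{i=0}^JD_i(\epsilon).$$

**Theorem 4.1.** *Let $k$ be isotropic, $d\ge2$ and $s>0$. Almost surely,*

- *$E_2^s$ is full if $\Theta(\epsilon)<\infty$ for some $\epsilon>0$, and empty otherwise;*
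- *$e_2^s$ is full if $\Theta(\epsilon)=0$ for all $\epsilon>0$, and empty otherwise.*

The proof is in Appendix A.

## 5 Conclusion

The regularity of a path at its best points is decided by an average over scales. Rough scales are tolerated when they are rare enough, and the exponent $d/s$ says how rare.

Two cases remain open. For isotropic kernels that are not regular and have $\omega(r)/r^s$ unbounded, our condition is exact only for $q=2$. For lacunary spectra, Proposition 3.4 shows that a different test is needed.

# Appendix

## A Proof of Theorems 3.1 and 4.1

Write $f=f_{-1}+\sum_{j\ge0}f_j$ with independent smooth stationary terms, where $f_j$ carries the frequencies in $A_j$ and $f_{-1}$ those with $|\lambda|<1$.

### A.1 Gaussian estimates

The *cost* of an event is minus the logarithm of its probability. We use the following standard facts.

**(G1)** Cost is subadditive over countable intersections of symmetric convex events of a centered Gaussian vector [17].

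**(G2)** Decreasing the spectral measure does not increase the cost of a symmetric convex event [1].

**(G3)** For a finite measure $G$ and $\phi\in L^2(G)$, the function $w(y)=\int\phi(\lambda)e^{i\lambda\cdot y}G(d\lambda)$ satisfies
$$\|w\|_{2,r}^2\le C\sup_\lambda G(B(\lambda,1/r))\int|\phi|^2dG .$$
To see this, majorise the indicator of the ball by a function with Fourier support in $B(0,1/r)$ and apply Schur's test. In particular, if a GP $u$ has spectral measure $G$, the eigenvalues of the quadratic form $\|u\|^2_{2,r}$ are at most $C\sup_\lambda G(B(\lambda,1/r))$.

**(G4)** Let $Y$ be a nonnegative Gaussian quadratic form with mean $\mu$ and eigenvalues at most $\mu/n$, where $n>0$ is real. Then $\mathbb P(Y\le t\mu)\le(et)^{n/2}$. Indeed, concavity of the logarithm gives $\mathbb Ee^{-\theta Y}\le(1+2\theta\mu/n)^{-n/2}$, and Chernoff's bound applies. One may always take $n=1$.

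**(G5)** If $\xi,\xi'$ are jointly Gaussian vectors and $H$ is 1-Lipschitz in each coordinate, Gaussian interpolation gives
$$|\operatorname{cov}(H(\xi),H(\xi'))|\le\sum_{a,a'}|\operatorname{cov}(\xi_a,\xi'_{a'})|.$$

**(G6)** For independent centered Gaussian steps with standard deviations $v_j$, keeping all partial sums in $[-\epsilon,\epsilon]$ costs at most $C+C\sum_j\log(1+v_j^2/\epsilon^2)$. Indeed, comparing densities, each $v_j>\epsilon$ may be replaced by $\epsilon$ at cost $\log(v_j/\epsilon)$. Then embed the walk in a Brownian motion, which stays in $[-\epsilon,\epsilon]$ until time $V$ at cost at most $C+CV/\epsilon^2$.

**Lemma A.1.** *Let $u$ be a centered stationary GP of variance at most one, and let $p>0$.*

1. *If the spectrum of $u$ lies in $\{|\lambda|\le2\}$, the event $\|u\|_{C^m(B(0,1))}\le t$ costs at most $C_pt^{-p}$, for all $t>0$.*
2. *If the spectrum is covered by $D$ unit balls, the event $\|u\|_{2,1}\le t$ costs at most $C_pDt^{-p}$, for $0<t\le1$.*

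*Proof.* Let $t\le1$. Split the spectrum into $D$ cells, each within distance 2 of a centre $\lambda_0$. In case 1 take $D=1$ and $\lambda_0=0$. In the spectral representation of $u$, write $e^{i\lambda\cdot z}=e^{i\lambda_0\cdot z}e^{i(\lambda-\lambda_0)\cdot z}$ and replace the last factor by its Taylor polynomial of degree $n$.

This gives $u=u'+u''$, where $u'$ lies in a fixed space of dimension $M\le2D(n+1)^d$. In the relevant norm, $\mathbb E\|u'\|\le C$ and $\mathbb E\|u''\|\le C2^{-n}$. For a suitable $n\le C\log(e/t)$ we have $\mathbb P(\|u''\|\le t/2)\ge1/2$.

Shrinking a set by a factor $\theta\le1$ multiplies its centered Gaussian measure in dimension $M$ by at least $\theta^M$. So $\mathbb P(\|u'\|\le t/2)\ge\frac12(ct)^M$. By (G1) the total cost is at most $CD\log^{d+1}(e/t)$.

For $t>1$ in case 1, combine the bound for $t=1$ with the Gaussian tail of $\|u\|$. ∎

### A.2 Existence of exceptional points

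From now on $N$ runs through the powers of two.

**Lemma A.2.** *Let $W_N:Q\to[0,1]$ be independent continuous random functions on a closed cube $Q\subset\mathbb R^d$. Put $K_N(x,y)=|\operatorname{cov}(W_N(x),W_N(y))|$. Suppose that for large $N$*
$$\inf_{x\in Q}\mathbb EW_N(x)\ge e^{-\delta N},\qquad\iint_{Q\times Q}K_N\le e^{-c_0N}.$$
*If $0<t<d$ and $3\delta<c_0(1-t/d)$, then almost surely the set of points lying in $\operatorname{supp}W_N$ for all large $N$ has Hausdorff dimension at least $t$.*

*Proof.* Let $V_N=W_N/\mathbb EW_N$. For fixed large $N_0$, the measures $\prod_{N_0\le N\le N_1}V_N(x)\,dx$ form a nonnegative martingale in $N_1$. They converge weakly almost surely to a measure $\mu$ carried by $\bigcap_{N\ge N_0}\operatorname{supp}W_N$.

The function $R_N(x,y)=\max(1,\mathbb EV_N(x)V_N(y))$ satisfies $R_N\le e^{\delta N}$ and $R_N-1\le e^{2\delta N}K_N$. The powers of two below $N$ sum to less than $N$. So telescoping gives
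$$\prod_{N\ge N_0}R_N\le1+\sum_{N\ge N_0}e^{3\delta N}K_N .$$
Since $K_N\le1$, splitting at $|x-y|=e^{-c_0N/d}$ gives
$$\iint K_N(x,y)|x-y|^{-t}dx\,dy\le Ce^{-c_0(1-t/d)N}.$$
Thus the expected $t$-energies are bounded, and $\mu$ has finite $t$-energy by Fatou's lemma.

The total masses converge in $L^2$. The limit has mean $|Q|$, and its variance tends to zero as $N_0\to\infty$. So $\mathbb P(\mu\ne0)\to1$ as $N_0\to\infty$, and the energy criterion for dimension finishes the proof. ∎

An *$N$-block* is a tuple $g=(g_j)_{N\le j<2N}$ of smooth functions.

**Lemma A.3.** *Suppose that $k$ is $s$-diffuse and $b_j$ grows at most polynomially. For each $t\in(0,d)$ there is $\delta>0$ with the following property.*

*Let $\mathcal G_N$ be measurable sets of $N$-blocks with $\mathbb P\big((f_j)_{N\le j<2N}\in\mathcal G_N\big)\ge e^{-\delta N}$ for large $N$. Then almost surely every cube contains a set of points $x$, of dimension at least $t$, such that for every large $N$ some $g\in\mathcal G_N$ satisfies*
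$$|\partial^\alpha f_j(x+h)-\partial^\alpha g_j(h)|\le N^{-3}2^{j|\alpha|}\max(|h|,2^{-j})^s\tag{5}$$
*for all $N\le j<2N$, $|\alpha|\le m$ and $|h|\le1$.*

*Proof.* Call a block *tame* on a set $U$ if $|\partial^\alpha g_j|\le N^A2^{j(|\alpha|-s)}$ on $U$ for all its indices $j$ and all $|\alpha|\le m+1$. Choose $A$ with $b_j=O(j^{A-2})$. Cover a bounded set $U$ by $O(2^{jd})$ balls of radius $2^{-j}$ and use the Gaussian tail bound on each. This shows that the $N$-block of $f$ is tame on $U$ except with probability $e^{-N^2}$, for large $N$. In particular it is almost surely tame on $U$ for all large $N$.

For a constant $B$, define the vector
$$\xi(g)=\Big(N^42^{j(s-|\alpha|)}\partial^\alpha g_j(2^{-j}z)\Big),$$
indexed by $N\le j<2N$, $|\alpha|\le m$, and $z\in N^{-B}\mathbb Z^d$ with $|z|\le2N^B$. It has at most $N^C$ coordinates.

Suppose that $g,g'$ are tame on the unit ball and $|\xi(g)-\xi(g')|\le2$. Consider $2^{j(s-|\alpha|)}|\partial^\alpha(g_j-g_j')(h)|$. It is at most $2N^{-4}+CN^{A-B}$ when $2^j|h|\le N^B$, and at most $2N^A$ for all $|h|\le1$. Fix $B$ with $\min(B,Bs)\ge A+4$. Then, for large $N$, $g-g'$ obeys the bound in (5).

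Let $S_N$ be the image under $\xi$ of the blocks in $\mathcal G_N$ that are tame on the unit ball. Let $\xi_x$ be the vector of the block $(f_j(x+\cdot))_j$, and put
$$W_N(x)=\big(1-\operatorname{dist}(\xi_x,S_N)\big)_+ .$$
By stationarity, $\mathbb EW_N(x)\ge e^{-\delta N}-e^{-N^2}\ge e^{-2\delta N}$ for large $N$.

Let $G$ be the restriction of $|\lambda|^{2s}F$ to $2^N\le|\lambda|<2^{2N}$. Its total mass is at most $N^C$, and it gives mass at most $C2^{-\eta N}$ to unit balls. The covariance of a coordinate of $\xi_x$ with a coordinate of $\xi_y$ has the form $\int\phi(\lambda)e^{i\lambda\cdot(x-y)}dG$, with $|\phi|\le CN^8$. By (G3), (G5) and Cauchy–Schwarz, on any fixed cube
$$\iint K_N\le N^C2^{-\eta N/2}\le e^{-\eta N/4}$$
for large $N$. Apply Lemma A.2 to every rational cube. If $x\in\operatorname{supp}W_N$, then $\xi_x$ is within distance 2 of a point of $S_N$, which gives (5). ∎

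For $q\in\{2,\infty\}$, let $\psi_i^q(\epsilon)$ be the cost of the event
$$\Big\|\sum_{j\ge i}f_j\Big\|_{q,2^{-i}}\le\epsilon2^{-is}.$$

**Proposition A.4.** *Let $k$ be $s$-diffuse and let $p>0$.*

1. *If $\mathcal M(b^p)<\infty$ and $\mathcal M(\psi^q(\epsilon))\to0$ as $\epsilon\to\infty$, then $E_q^s$ is almost surely full.*
2. *If $\mathcal M(b^p)=0$ and $\mathcal M(\psi^q(\epsilon))=0$ for all $\epsilon>0$, then $e_q^s$ is almost surely full.*

*Proof.* By Jensen's inequality we may assume $p\le2$. Since $b_j=O(j^{1/p})$, Lemma A.3 applies. Fix $t<d$ and take $\delta$ from that lemma. For numbers $\epsilon_N\ge1/N$, define $\mathcal G_N$ by three conditions.

- (a) $|\partial^\alpha g_j(h)|\le\epsilon_N2^{j(|\alpha|-s)}$ for $N\le j<2N$, $|\alpha|\le m$ and $|h|\le2^{-j}$.
- (b) $\big\|\sum_{\max(i,N)\le j<2N}g_j\big\|_{q,2^{-i}}\le\epsilon_N2^{-is}$ for $N/2\le i<2N$.
- (c) If $s$ is an integer and $|\alpha|=s$, every partial sum of $\sum_{N\le j<2N}\partial^\alpha g_j(0)$ has modulus at most $\epsilon_N$, and the whole sum has modulus at most $1/N$.

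We bound the cost of (a) by Lemma A.1, that of (b) by (G2), and that of the partial sums in (c) by (G6). The whole sum in (c) has variance at most $N^C$, so its constraint costs at most $C\log N$. By (G1), the cost of $\mathcal G_N$ is at most
$$C\log N+\sum_{j<2N}\Big(C(b_j/\epsilon_N)^p+\psi_j^q(\epsilon_N)\Big).$$
In case 1 this is at most $\delta N$ for large $N$ if $\epsilon_N$ is a large constant. In case 2 the same holds if $\epsilon_N$ decreases to zero slowly enough.

Let $x$ be a point given by Lemma A.3. By (5), for large $N$ the block $(f_j(x+\cdot))_j$ satisfies (a)–(c) with the bounds doubled. Write $\epsilon(j)=\epsilon_N$ for $N\le j<2N$. Let $i$ be large, with $N\le i<2N$.

*High frequencies.* Use (b) for the blocks $N$ and $2N$. Later blocks have $j>2i$, and for these use tameness. This gives
$$\Big\|\sum_{j\ge i}f_j(x+\cdot)\Big\|_{q,2^{-i}}\le(4\epsilon(i)+o(1))2^{-is}.$$

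*Low frequencies.* By (a), on $B(x,2^{-i})$ the function $\sum_{j<i}f_j$ differs from its Taylor polynomial of degree $m-1$ at $x$ by at most
$$O(2^{-im})+C2^{-im}\sum_{1\le j<i}\epsilon(j)2^{j(m-s)} .$$
Since $m>s$, this is $O(2^{-is})$ in case 1 and $o(2^{-is})$ in case 2.

*The Taylor coefficients.* For $|\alpha|<s$, (a) shows that $\sum_{j<i}\partial^\alpha f_j(x)$ is within $C\epsilon(i)2^{i(|\alpha|-s)}$ of a limit. For $|\alpha|=s$, (c) and the convergence of $\sum1/N$ over powers of two show that these sums are bounded in case 1 and convergent in case 2.

Let $P$ be the polynomial whose derivatives at $0$ are these limits, omitting the terms with $|\alpha|=s$ in case 1. Then $\|f(x+\cdot)-P\|_{q,2^{-i}}$ is $O(2^{-is})$ in case 1 and $o(2^{-is})$ in case 2. Finally let $t\uparrow d$. ∎

### A.3 A necessary condition

Fix a radial Schwartz function $\varphi$ such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $1\le|\lambda|\le2$, and $\hat\varphi$ is supported in $1/2<|\lambda|<4$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and $u_j=\varphi_j*f$. The $u_j$ in one residue class modulo 3 are independent.

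Call $\epsilon>0$ *attained* if, with positive outer probability, some point $x$ and polynomial $P$ satisfy
$$\limsup_{r\to0}r^{-s}\|f(x+\cdot)-P\|_{2,r}<\epsilon.$$
If $E_2^s$ is not almost surely empty, some $\epsilon$ is attained. If $e_2^s$ is not almost surely empty, every $\epsilon$ is attained.

**Lemma A.5.** *There is a constant $C_1$ such that, if $\epsilon$ is attained, then for some $i_0$ and all large $J$ the event*
$$\sum_{j\ge i}\|u_j\|_{2,2^{-i}}^2\le C_1\epsilon^22^{-2is}\quad\text{for all }i_0\le i\le J\tag{6}$$
*costs at most $dJ$.*

*Proof.* Almost surely $f$ grows at most polynomially. Let $x,P$ be as above and put $v=f-P(\cdot-x)$. Then $\|v(x+\cdot)\|_{2,r}\le\epsilon r^s$ for $r$ below some $r_0$. All moments of $\varphi$ vanish, so $u_j=\varphi_j*v$.

Let $\rho=(1+\sqrt d)2^{-i}$ and $j\ge i$. We estimate $u_j$ on $B(x,\rho)$ by splitting $v$ into three parts.

- By Plancherel's theorem, the part on $B(x,2\rho)$ contributes at most $C\epsilon^2\rho^{2s}$ to the sum over $j$ of the mean squares.
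- The part on the dyadic annulus of radius $2^n\rho$ inside $B(x,r_0)$, $n\ge1$, contributes at most $C_K(2^{j+n}\rho)^{-K}\epsilon(2^n\rho)^s$ pointwise, for any $K$.
- The part outside $B(x,r_0)$ contributes $O(2^{-jK})$ pointwise.

Take $K>s$ and sum. For all large $i$, the inequality in (6) then holds for the translates $u_j(x'+\cdot)$, whenever $|x'-x|\le\sqrt d\,2^{-i}$.

Hence there are $i_0$ and a bounded set such that, with probability bounded below in $J$, some point of $2^{-J}\mathbb Z^d$ in that set satisfies the translate of (6). By stationarity and a union bound, (6) has probability at least a fixed multiple of $2^{-dJ}$. ∎

### A.4 Proof of Theorem 4.1

**Two inequalities.** For $\kappa\ge2$, shell $\kappa$ for the radius $2r$ lies in shell $\lfloor\kappa/2\rfloor$ for the radius $r$. So $D(r,\tau)\le2^{1-d}D(2r,\tau)$, and therefore
$$D_i(2^s\epsilon)\le\tfrac12D_{i-1}(\epsilon),\qquad\Theta(2^s\epsilon)\le\tfrac12\Theta(\epsilon).\tag{7}$$
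Since $F$ is finite, $D_i(\epsilon)=0$ for all sufficiently negative $i$.

Let $p=(d-1)/s$. If $b_j>\epsilon$, let $l\ge0$ be maximal with $b_j>\epsilon2^{ls}$, and put $i=j-l$. Then $F(A_j)>\epsilon^22^{-2is}$. So an optimal family for $D_i(\epsilon)$ contains a shell inside $A_j$, and this shell has weight at least $2^{l(d-1)}\ge c(b_j/\epsilon)^p$. Different $j$ use different shells. Summing over $j$,
$$\mathcal M(b^{p})\le C\epsilon^p(1+\Theta(\epsilon)).\tag{8}$$

**Sufficiency.** By (8), $\mathcal M(b^p)$ is finite in the first case of the theorem and zero in the second. In particular $k$ is $s$-diffuse. It remains to bound $\psi^2$.

Fix $i$, put $\tau=\epsilon2^{-is}$, and let $S_l$ be an optimal family for $D_i(2^{ls}\epsilon)$, $l\ge0$. These families are eventually empty. Let $w_l$ be the part of $f$ carried by the shells in $S_l\setminus\bigcup_{l'>l}S_{l'}$. Let $w$ be the part carried by the shells in no $S_l$. Thus $\sum_{j\ge i}f_j=w+\sum_lw_l$.

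The standard deviation of $w_l$ is at most $2^{(l+1)s}\tau$, and its spectrum is covered by $CD_i(2^{ls}\epsilon)$ balls of radius $2^i$. By Lemma A.1 with exponent $1/(2s+2)$, and by (7), the event $\|w_l\|_{2,2^{-i}}\le2^{-l}\tau$ costs at most
$$C2^{l/2}D_i(2^{ls}\epsilon)\le C2^{-l/2}D_{i-l}(\epsilon).$$
The variance of $w$ is at most $\tau^2$. By Markov's inequality, $\|w\|_{2,2^{-i}}\le M\tau$ costs at most $2M^{-2}$ for $M\ge2$. Hence
$$\mathcal M\big(\psi^2((M+2)\epsilon)\big)\le C\Theta(\epsilon)+2M^{-2}.$$
In the first case $\Theta(\epsilon)\to0$ as $\epsilon\to\infty$, by (7). In the second case let $M\to\infty$ with $(M+2)\epsilon$ fixed. Proposition A.4 applies in both cases.

**Necessity.** We show that $\Theta(C\epsilon)\le C$ whenever $\epsilon$ is attained. If every $\epsilon$ is attained, (7) then forces $\Theta\equiv0$, so both statements follow.

Let $\Pi_l$ project, on each sphere centered at the origin, onto the spherical harmonics with degrees in $[2^{l-l_0},2^{l+l_0}]$. The integer $l_0=l_0(d)$ is chosen below. Put
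$$Y_i=\sum_{j\ge i+l_0}\|\Pi_{j-i}u_j\|_{2,2^{-i}}^2 .$$
Each $\Pi_l$ is a contraction for $\|\cdot\|_{2,r}$, so (6) implies $Y_i\le C_1\epsilon^22^{-2is}$.

*Independence.* Let $H$ run through a real orthonormal basis of spherical harmonics for the uniform probability measure $d\theta$, and put $\tilde H(y)=\int e^{i\theta\cdot y}H(\theta)d\theta$. Parseval's identity gives
$$\int e^{it\theta\cdot(y-y')}d\theta=\sum_H\tilde H(ty)\overline{\tilde H(ty')}.\tag{9}$$
By the Funk–Hecke formula, $\tilde H$ is a multiple of $H$ on each sphere. Since $k$ is a mixture over $t$ of the kernels (9), components of $f$ with disjoint ranges of $t$, or with disjoint ranges of degrees, are independent. It follows that the $Y_i$ in one residue class modulo $2l_0+3$ are independent.

*The mean.* Consider the GP with kernel (9), where $2^j\le t<2^{j+1}$ and $L=2^{j-i}\ge2^{l_0}$. Its expected mean square on $B(0,2^{-i})$ is 1.

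Its angular gradient has expected square at most $4L^2$ on this ball. So the degrees above $2^{l_0}L$ contribute at most $4^{1-l_0}$ to the mean square.

There are at most $C(2^{-l_0}L)^{d-1}$ harmonics of degree below $2^{-l_0}L$. Each contributes at most $CL^{1-d}$, by (G3) applied to the uniform measure on the sphere of radius $t$.

Fix $l_0$ so that these two contributions total at most $1/2$. Then, for any isotropic GP with spectrum in $|\lambda|\ge2^{i+l_0}$, the mean of $Y_i$ is at least half the variance.

*Reducing the spectral measure.* Put $\tau^2=2e^2C_1\epsilon^22^{-2is}$ and $D=D(2^{-i-l_0},\tau)$. Thus $D=D_{i+l_0}(C\epsilon)$ for a fixed constant $C$. Suppose $D\ge1$, and let $\mu_\kappa$ be the masses of the shells for the radius $2^{-i-l_0}$. Then
$$\sum_\kappa\min(\mu_\kappa,\tau^2\kappa^{d-1}/D)\ge\tau^2 .$$
Indeed, either the shells with $\mu_\kappa>\tau^2\kappa^{d-1}/D$ have total weight at least $D$, or, by minimality of $D$, the other shells have mass greater than $\tau^2$.

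So there is an isotropic measure $G\le F$ on $|\lambda|\ge2^{i+l_0}$, of total mass $\tau^2$, that gives shell $\kappa$ mass at most $\tau^2\kappa^{d-1}/D$. By isotropy, $G$ gives mass at most $C\tau^2/D$ to each ball of radius $2^i$.

For the GP with spectral measure $G$, the form $Y_i$ has mean at least $\tau^2/2$. Its eigenvalues are at most $C\tau^2/D$, by (G3) and $\sum_j|\hat\varphi_j|^2\le3$. By (G2) and (G4), the event $Y_i\le C_1\epsilon^22^{-2is}$ for $f$ costs at least $cD$.

Adding these costs within each residue class and applying Lemma A.5 gives $\Theta(C\epsilon)\le C$. ∎

### A.5 Proof of Theorem 3.1

Since $E^s_\infty\subset E_2^s$ and $e^s_\infty\subset e_2^s$, it suffices to prove fullness for $q=\infty$ and emptiness for $q=2$. Put $p=d/s$.

**Fullness.** By (2), we may assume $\mathcal M(b^p)<\infty$. In each of the three settings of the theorem, $k$ is then $s$-diffuse. By Proposition A.4, it suffices to prove
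$$\mathcal M(\psi^\infty(C\epsilon))\le C\epsilon^{-p}\mathcal M(b^p).\tag{10}$$
We may assume that some $b_j$ is nonzero. Define
$$L_j=\sup_l2^{-|l-j|/2}(b_l/\epsilon)^{1/s},\qquad y_{ij}=2^{j-i}/L_j,\qquad z_{ij}=\min(y_{ij},1/y_{ij}).$$
Then $L_j$ grows at most polynomially, and $\mathcal M(L^d)\le C\epsilon^{-p}\mathcal M(b^p)$.

Also $y_{i,j+1}\ge\sqrt2\,y_{ij}$, so $\sum_jz_{ij}^{s/2}\le C$. The event defining $\psi_i^\infty(C\epsilon)$ therefore holds if
$$\|f_j\|_{\infty,2^{-i}}\le\epsilon2^{-is}z_{ij}^{s/2}\qquad\text{for all }j\ge i.$$
The right side is at least $y_{ij}^sz_{ij}^{s/2}$ times the standard deviation of $f_j$. Cover the ball by $C2^{(j-i)d}=CL_j^dy_{ij}^d$ balls of radius $2^{-j}$. On each of them apply Lemma A.1, with exponent $d/(3s)$ if $y_{ij}\le1$ and $3d/s$ otherwise. By (G1),
$$\psi_i^\infty(C\epsilon)\le C\sum_{j\ge i}L_j^dz_{ij}^{d/2}.$$

Now sum over $i\le J$. For fixed $j$ we have $\sum_iz_{ij}^{d/2}\le C$, so the terms with $j\le2J$ total at most $C\sum_{j\le2J}L_j^d$. For $j>2J$ we have $z_{ij}\le L_j2^{-j/2}$, so those terms have a total bounded in $J$. This proves (10).

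**Emptiness for regular kernels.** Let $\epsilon$ be attained. We show that $\mathcal M(b^p)\le C\epsilon^p$, which gives both statements.

For large $j$, regularity gives $\varrho\le C2^{-j(d+2s)}\beta_j^2$ on $A_j$, where $\beta_j=\max\{b_l:\max(0,j-C)\le l\le j\}$. Call $j$ *good* if $\beta_j\le Kb_j$. The other indices $j\le J$ contribute at most $CK^{-p}\sum_{j\le J}b_j^p$ to $\sum_{j\le J}b_j^p$. Fix $K$ so that the good indices carry at least half of this sum.

Let $j$ be large and good, with $b_j\ge C_2\epsilon$, where $C_2^2=e^2C_1$. Let $l\le j/2$ be the largest integer with $C_2\epsilon2^{ls}\le b_j$, and put $i=j-l$.

The form $\|f_j\|_{2,2^{-i}}^2$ has mean $\mu\ge e^2C_1\epsilon^22^{-2is}$. By (G3), its eigenvalues are at most $C2^{-ld}\mu$. By (G2) and (G4), the event $\|u_j\|_{2,2^{-i}}^2\le C_1\epsilon^22^{-2is}$ costs at least $c2^{ld}$.

For $2i_0\le j\le J$ these events follow from (6), and they are independent within residue classes modulo 3. The indices with $b_j<C_2\epsilon$ contribute at most $CJ$ to the sum below. So Lemma A.5 gives, for all large $J$,
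$$\sum_{j\le J,\ j\text{ good}}\min\big((b_j/\epsilon)^p,\,2^{jd/2}\big)\le CJ .$$
Taking $J=j$ shows that the minimum is its first entry for all large good $j$. Hence $\mathcal M(b^p)\le C\epsilon^p$.

**Emptiness in case 2.** Here $b$ is bounded, so only $e_2^s$ is at issue. Suppose that every $\epsilon$ is attained. Repeat the last argument for all $j$, with $i=j$ and with $n=1$ in (G4). This gives
$$\mathcal M\big(\log_+(b/(C\epsilon))\big)\le3d\qquad\text{for every }\epsilon>0.$$
Letting $\epsilon\to0$ shows that $\{j:b_j>\theta\}$ has density zero for each $\theta>0$. So $\mathcal M(b^p)=0$.

**Emptiness for isotropic kernels.** This follows from Theorem 4.1, (8) and (2). ∎

## B Proofs of the Applications

### B.1 Proof of Corollary 1.2

The pointwise exponent is everywhere at least $s_*$. Suppose that $E^s_\infty$ is not almost surely empty. By Theorem 3.1 and (2), $b_j$ grows at most polynomially. So $\int|\lambda|^{2t}dF<\infty$ for all $0\le t<s$.

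Write $s=n+\gamma$ with $n$ an integer and $0<\gamma\le1$. Then $k\in C^{2n}$, and $\partial^\alpha k(h)-\partial^\alpha k(0)=O(|h|^{2\gamma'})$ for $|\alpha|=2n$ and $0<\gamma'<\gamma$. By [5, Theorem 3.1], this is equivalent to $f$ having samples in $C^{s^-}_{\mathrm{loc}}$. Thus $E^s_\infty$ is almost surely empty for every rational $s>s_*$. ∎

### B.2 Proofs of Propositions 3.2 and 3.3

Take $s=\nu$. The Matérn density is comparable to $(1+|\lambda|)^{-2\nu-d}$, so the kernel is regular and $b_j\asymp1$. A product of Matérn densities is $O(|\lambda|^{-2\nu-1})$ and has $b_j\asymp1$, so case 2 of Theorem 3.1 applies. With the extra factor $L$, the kernel is regular and $b_j\to0$.

The kernel in Proposition 3.3 is regular. With $s=1$, (1) gives
$$4^j\omega(2^{-j})^2\asymp\sum_{J\in\{2,4,8,\dots\}}J^{2a}4^{-|j-J|}.$$
Hence $I_d\asymp\limsup_{J\to\infty}J^{ad-1}$, which is positive exactly when $ad\ge1$. ∎

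### B.3 Proof of Proposition 3.4

For the first example, let $f(x)=\sum_n4^{-ns}(\xi_n\cos4^nx+\xi_n'\sin4^nx)$, with independent standard Gaussian coefficients. Then $b$ is bounded, and $u_{2n}$ is the $n$-th term. So, for every $x$,
$$4^{ns}\|u_{2n}(x+\cdot)\|_{2,4^{-n}}\ge c|\xi_n| .$$
The right side is almost surely unbounded. By the proof of Lemma A.5, the left side is bounded whenever $x\in E^s_2$.

For the second example, let $Z_n$ be independent copies of a smooth, circularly symmetric, complex stationary GP whose kernel is supported in $[-1,1]$. Put $\lambda_n=2^{20^n}$ and
$$f(x)=\sum_n\lambda_n^{-9/10}\operatorname{Re}\big(Z_n(\lambda_n^{1/2}x)e^{i\lambda_nx}\big).$$
The spectral moment of order $2t$ is finite exactly when $t<9/10$, so $s_*=9/10$.

Almost surely $|Z_n'|\le\log\lambda_n$ on $[-\lambda_n,\lambda_n]$ for large $n$. An interval of length $1/\lambda_{n-1}$ provides $c\lambda_n^{9/20}$ independent values of $Z_n(\lambda_n^{1/2}x)$. Each has modulus at most $\lambda_n^{-1/5}$ with probability at least $c\lambda_n^{-2/5}$.

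By a union bound over a grid and Borel–Cantelli, for large $n$ every interval of length $1/\lambda_{n-1}$ in $[0,1]$ contains an interval of length $1/\lambda_n$ on which $|Z_n(\lambda_n^{1/2}x)|\le2\lambda_n^{-1/5}$. Choose $x$ in a nested sequence of such closed intervals.

For large $n$ and $|h|\le1$, the difference quotient of the $n$-th term at $x$ is at most $\lambda_n^{-2/5}\log\lambda_n+2\lambda_n^{-1/10}$. This is summable, so $f'(x)$ exists by dominated convergence. ∎

### B.4 Proof of Theorem 3.5

Consider the block of indices $2^N\le n<2^{2N}$. By (4), its variance $V_N=\sum|a_n|^2$ is $o(N)$. Choose $\epsilon_N\to0$ with $\epsilon_N\ge1/N$ and $V_N/\epsilon_N^2=o(N)$.

For large $N$, cut the block into at most $N^4$ intervals of indices, each of variance at most $N^{-3}$. Apply Hoeffding's inequality, with a union bound over subintervals and over a grid of $[0,2\pi]$ of mesh $2^{-6N}$. Almost surely, for large $N$, the sum over any subinterval of one of these intervals has modulus at most $N^{-1/2}$, uniformly in $x$.

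Let $\xi_x$ list the real and imaginary parts of the following quantities:

- the partial sums of the block at the cut points, divided by $\epsilon_N$;
- the sum of the whole block, multiplied by $N$.

Put $W_N(x)=\prod_a\chi(\xi_{x,a})$, where $\chi$ is smooth and $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

Suppose first that the $\zeta_n$ are standard Gaussian. By (G6) and (G1), $\mathbb EW_N(x)\ge e^{-o(N)}$ uniformly in $x$. The covariances between coordinates of $\xi_x$ and $\xi_y$ are bounded by $N^2$ times expressions of the form
$$\Big|\sum|a_n|^2e^{in(x-y)}\Big|+\Big|\sum a_n^2e^{in(x+y)}\Big|,$$
with sums over a subinterval of the block. By Parseval's identity, these have $L^2$ norm at most $CN2^{-\eta N}$ on $[0,2\pi]^2$. So (G5) gives $\iint K_N\le N^C2^{-\eta N}$.

Now replace the Gaussian variables by signs one at a time. The first two moments agree, so by Taylor's formula $\mathbb EW_N(x)$ and $\mathbb EW_N(x)W_N(y)$ change by at most
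$$N^C\sum|a_n|^3\le N^{C+1}2^{-\eta N}.$$
Both estimates therefore persist, and Lemma A.2 applies on every interval for every $t<1$.

At each point it provides, the partial sums within block $N$ are $O(\epsilon_N+N^{-1/2})$ and the block sums are $O(1/N)$. So the series converges there.

Finally, let $|a_n|$ be positive and decrease to zero, and put $S_M=\sum_{n\le M}|a_n|^2$.

If (4) holds, then $|a_n|^2\le S_n/n\le n^{-1/2}$ for large $n$. So (3) fails, and the first part of the theorem applies.

If (4) fails, then $S_M\to\infty$. Let $n$ be the largest index at most $M$ with $|a_n|\ge1/n$. Then $n\to\infty$ with $M$, while $S_n\ge S_M-2$ and $\log(1/|a_n|)\le\log M$. So (3) holds, and [7] gives divergence everywhere. ∎
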